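\documentclass[12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{array,amsmath,amssymb,amsthm}
\usepackage[margin=0.75in]{geometry}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}

\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\cl}{cl}
\newcommand{\R}{\mathbb{R}}

\begin{document}

\title{Stabilizing Unstable Neural Codes:\\ A Sharp Quadratic Bound in Fixed Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A neural code is unstable if it can be realized by open convex sets but not by closed ones. Goldrup and Phillipson found three such codes on five neurons and asked which codewords must be added to make them closed convex. We study how many codewords are needed in general, with the simplicial complex kept fixed. For each fixed $d\geq 2$, we construct open convex codes in $\R^d$ with $m$ codewords that need $\Omega(m^2)$ new codewords to become closed convex in $\R^d$. This order is optimal, because we also show that adding some intersections of pairs of codewords always suffices. When the dimension is unrestricted, we prove the weaker lower bound $m^{1.02}$ for an infinite family of codes, and we give 3-sparse codes that need all but one of their missing intersections of facets.
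\end{abstract}

\section{Introduction}\label{sec:intro}

A place cell is a neuron that fires while an animal is in a particular, roughly convex, region of its environment \cite{okeefe}. The sets of place cells that fire together form a \emph{neural code} \cite{neuralring}. No experiment can tell whether a firing region contains its boundary, yet the distinction affects which codes are possible. Cruz, Giusti, Itskov, and Kronholm \cite{cruz} found a code that is realizable by open convex sets but not by closed convex sets. Goldrup and Phillipson \cite{gp} named such codes \emph{unstable}, found three of them, $C6$, $C10$, and $C15$, on five neurons, and showed that five is the minimum.

They ended by asking which codewords have to be added to these codes to make them closed convex. The question makes sense for every open convex code, and the number of codewords needed measures how unstable the code is. How large can this number be for a code with $m$ codewords, if the maximal codewords may not change? Disjoint copies of one unstable code give a linear lower bound, and we know of no better one in the literature. Adding every intersection of maximal codewords is enough \cite{cruz}, but there can be exponentially many of these.

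We show that, for a stimulus space of fixed dimension $d\geq2$, the answer has order $m^2$. The examples generalize $C15$, and the lower bound rests on the Szemer\'edi--Trotter theorem. If the dimension is unrestricted, we show that the answer is at most $\binom m2$, and at least $m^{1.02}$ for infinitely many $m$. We do not determine the exponent in that case.

Section \ref{sec:background} contains definitions and earlier results. Section \ref{sec:fixed} proves the two quadratic bounds. Section \ref{sec:any} gives the lower bounds that hold in all dimensions at once, and Section \ref{sec:conclusion} lists open questions.

\section{Background and previous results}\label{sec:background}

A \emph{code} on $n$ neurons is a family $C$ of subsets of $[n]$, called \emph{codewords}, with $\emptyset\in C$. Let $\mathcal U=\{U_1,\dots,U_n\}$ be subsets of $\R^d$, and write $U_\sigma=\bigcap_{i\in\sigma}U_i$. The \emph{codeword at} $x$ is $c(x)=\{i:x\in U_i\}$, and $\mathcal U$ \emph{realizes} the code $\{c(x):x\in\R^d\}$. A code is \emph{open convex} (respectively, \emph{closed convex}) \emph{in $\R^d$} if it has a realization there by open (respectively, closed) convex sets. We omit ``in $\R^d$'' when any dimension is allowed. After intersecting with a large ball, we always take closed realizations to be compact.

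The \emph{simplicial complex} $\Delta(C)$ consists of all subsets of codewords. Its members are \emph{faces}, and the maximal ones are \emph{facets}. In any realization of $C$, the faces are the sets $\sigma$ with $U_\sigma\neq\emptyset$. A code is \emph{3-sparse} if its codewords have size at most 3. Two of the unstable codes of \cite{gp}, with facets in bold, are
\begin{align*}
C6&=\{\mathbf{123,125,145,234},12,15,23,4,\emptyset\},\\
C15&=\{\mathbf{123,234,345,145,125},12,23,34,45,15,\emptyset\}.
\end{align*}

A \emph{stabilization} of an open convex code $C$ is a closed convex code $D$ with $C\subseteq D\subseteq\Delta(C)$. The second inclusion excludes a trivial solution, since adding the codeword $[n]$ makes any code closed convex. We set
\[
r_d(C)=\min\{|D\setminus C| : D \text{ is a stabilization of $C$ that is closed convex in } \R^d\},
\qquad r(C)=\min_d r_d(C),
\]
where the minimum of the empty set is $\infty$. The following facts are known.

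\begin{prop}\label{prop:known} Let $C$ be a code.
\begin{itemize}
\item[1.] If $C$ contains all intersections of its facets, then $C$ is open convex and closed convex.
\item[2.] If $C$ is open convex and $C\subseteq D\subseteq\Delta(C)$, then $D$ is open convex.
\item[3.] If $C$ is closed under intersection and open convex in $\R^d$, then $C$ is closed convex in $\R^d$.
\item[4.] If $C$ is open convex in $\R^1$, then $C$ is closed convex in $\R^1$.
\end{itemize}
\end{prop}

Parts 1 and 2 are from \cite{cruz}, and Parts 3 and 4 are due to Jeffs \cite{jeffsic,jeffsdim}. By Part 2, every stabilization is both open and closed convex. The analogue of Part 2 for closed convexity is false \cite{gjms}, even on five neurons \cite{liu}.

The closest earlier work on lower bounds is that of Chan, Johnston, Lent, Ruys de Perez, and Shiu \cite{chan}. They gave criteria that rule out closed convexity, an infinite family of unstable codes, and lists of codewords whose addition does not help \cite[Remark 5.4]{chan}. Building on this, Jeffs \cite{jeffsdim} constructed open convex codes in $\R^2$ whose closed realizations need arbitrarily high dimension. These results show that $r(C)$ or $r_d(C)$ is positive; our subject is how large they can be.

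For codes $C$ and $C'$ on disjoint sets of neurons, the \emph{product} is $C\times C'=\{c\cup c':c\in C,\ c'\in C'\}$. We have $\Delta(C\times C')=\Delta(C)\times\Delta(C')$. If $C$ and $C'$ have open convex realizations in $\R^d$ and $\R^{d'}$, then the sets $U_i\times\R^{d'}$ and $\R^d\times U'_j$ realize $C\times C'$ in $\R^{d+d'}$.

Finally, we need three classical results. A family $\mathcal F$ of sets \emph{contains a cube on} $A$ if there is a set $w$, disjoint from $A$, with $w\cup B\in\mathcal F$ for every $B\subseteq A$.

\begin{prop}\label{prop:tools}\leavevmode
\begin{itemize}
\item[1.] There is an absolute constant $K\geq 1$ with the following property. Given $N$ simple arcs in the plane, any two sharing at most one point, and $t\geq2$, at most $K(N^2/t^3+N/t)$ points lie on at least $t$ of the arcs.
\item[2.] A family $\mathcal F$ of subsets of a finite set contains cubes on at most $|\mathcal F|$ different sets.
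\item[3.] If $s\geq2$ compact convex sets have a convex union, and any $s-1$ of them have a common point, then all of them have a common point.
\end{itemize}
\end{prop}

Part 1 is the Szemer\'edi--Trotter theorem for curves \cite{szekely}. Part 2 is the reverse Sauer inequality \cite{br}. Part 3 is due to Klee \cite{klee} and Berge \cite{berge}.

\section{Stabilizing codes in a fixed dimension}\label{sec:fixed}

\subsection{Intersections of pairs suffice}

Part 3 of Proposition \ref{prop:known} is proved by trimming each set by a small ball \cite{josw,jeffsic}. For a general code, this can create intersections of many codewords at once. We trim by a short segment in a generic direction instead.

\begin{thm}\label{thm:upper}
Let $C$ be open convex in $\R^d$. Then some code $D$ with
\[
C\subseteq D\subseteq\{c\cap c':c,c'\in C\}
\]
is both open convex and closed convex in $\R^d$. In particular, $r_d(C)\leq\binom{|C|}{2}$.
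\end{thm}

\begin{proof}
Let $U_1,\dots,U_n$ be an open convex realization, and for each $c\in C$ fix a point $p_c$ with codeword $c$. If $\rho$ is not a face, the convex set $L_\rho=\bigcap_{i\in\rho}\cl U_i$ has interior $U_\rho=\emptyset$, so it lies in a hyperplane. Choose a vector $v\neq0$ parallel to none of these finitely many hyperplanes, and so short that $p_c+v\in U_c$ for every $c\in C$. Let $D$ be the code of the open convex sets
\[
V_i=U_i\cap(U_i-v).
\]
The new codeword at $x$ is $c(x)\cap c(x+v)$, and at $p_c$ it is still $c$. This gives both inclusions.

We claim that the sets $\cl V_i$ also realize $D$. Fix $x$, and let
\[
\tau=\{i:x\in V_i\},\qquad \sigma=\{i:x\in\cl V_i\}.
\]
Both $x$ and $x+v$ lie in $\cl U_i$ for all $i\in\sigma$, so $\sigma$ is a face by the choice of $v$. Pick $c\in C$ containing $\sigma$. Then $p=p_c$ lies in $V_\sigma$. For small $\epsilon>0$, the points $x^\pm=x\pm\epsilon(p-x)$ lie in $V_i$ for $i\in\tau$ and outside $\cl V_i$ for $i\notin\sigma$.

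For $i\in\sigma\setminus\tau$, the point $x$ is on the boundary of $V_i$ and $p$ is in its interior. By convexity, $x^+\in V_i$ and $x^-\notin\cl V_i$. Thus $\sigma$ occurs at $x^+$ for the open sets, and $\tau$ occurs at $x^-$ for their closures. The two codes are therefore equal.
\end{proof}

\subsection{The half-plane codes}

Fix $k\geq3$ and let $N=2k-1$. The neurons are the integers modulo $N$. For each integer $a$, let $F_a=\{a-k+1,\dots,a\}$, and define
\[
H_k=\{F_a\}_a\cup\{F_a\cap F_{a+1}\}_a\cup\{\emptyset\}.
\]
This code has $4k-1$ codewords, and $H_3=C15$. Let $u_i$ be the unit vector at angle $2\pi i/N$. An open half-circle contains exactly $k-1$ or $k$ consecutive vectors $u_i$, and every such run occurs. Hence the open half-planes $\{x:\langle x,u_i\rangle>0\}$ realize $H_k$ in $\R^2$.

\begin{thm}\label{thm:plane}
There is an absolute constant $\kappa>0$ such that every code $D$ that is closed convex in $\R^2$ and has $\Delta(D)=\Delta(H_k)$ satisfies $|D|\geq\kappa k^2$.
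\end{thm}

The idea is that the inner boundaries of the sets in a closed realization behave like lines. In the open realization, all the lines pass through one point. In a closed realization, at most about half of them can do so, and this forces many crossings.

For the rest of this subsection, fix compact convex sets $X_i\subset\R^2$ realizing $D$, and points $x_a\in X_{F_a}$ with $x_{a+N}=x_a$. Let $P$ be the closed polygonal path $x_0x_1\cdots x_N$. Note that $X_i$ contains the whole path $x_ix_{i+1}\cdots x_{i+k-1}$.

\begin{lem}\label{lem:star}
After a translation and possibly a reflection, the origin lies in no $X_i$, and the points $x_a$ have polar angles $\alpha_a$ satisfying
\[
\alpha_a<\alpha_{a+1},\qquad \alpha_{a+N}=\alpha_a+2\pi,\qquad \alpha_{a+k-1}-\alpha_a<\pi<\alpha_{a+k}-\alpha_a .
\]
\end{lem}

\begin{proof}
We first show that $P$ is not null-homotopic in $Y=\bigcup_iX_i$. By compactness, there is $\epsilon>0$ such that $\sigma(x)=\{i:\dist(x,X_i)<\epsilon\}$ is a face for every $x$. Define a continuous map on $Y$ by
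\[
g(x)=\sum_{i\in\sigma(x)}\bigl(\epsilon-\dist(x,X_i)\bigr)u_i .
\]
The interval $J_a=[2\pi(a-k+1)/N,\,2\pi a/N]$ has length less than $\pi$. So if $\sigma(x)\subseteq F_a$, then $g(x)$ is nonzero and has an angle in $J_a$. In particular, $g$ never vanishes on $Y$.

On the edge $x_ax_{a+1}$, the face $\sigma(x)$ contains $F_a\cap F_{a+1}$, so it lies in $F_a$ or $F_{a+1}$. Since $J_a\cup J_{a+1}$ has length less than $2\pi$, the angle of $g$ moves continuously within this interval, starting in $J_a$ and ending in $J_{a+1}$. Thus $g(P)$ winds once around $0$, and $P$ is not null-homotopic in $Y$.

Straightening two parts of $P$ inside $X_0$ and $X_{k-1}$ gives a homotopy in $Y$ from $P$ to the closed path $x_0x_{k-1}x_{2k-2}x_0$. Hence the triangle with these vertices has an interior point outside $Y$. Move this point to the origin. Then $P$ winds once around the origin, and after a reflection it does so counterclockwise.

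Follow the polar angle continuously along $P$, and let $\alpha_a$ be its value at $x_a$. Then $\alpha_{a+N}=\alpha_a+2\pi$. Each $X_a$ lies in an open half-plane bounded by a line through the origin, so $\alpha_{a+k-1}-\alpha_a<\pi$. Since $N=k+(k-1)$, it follows that $\alpha_{a+k}-\alpha_a>\pi$. Since $N=1+2(k-1)$, it follows that $\alpha_{a+1}-\alpha_a>0$.
\end{proof}

Let $\Omega$ be the union of the triangles $\conv\{0,x_a,x_{a+1}\}$. For $\alpha_i<\theta<\alpha_{i+k-1}$, the ray at angle $\theta$ leaves $\Omega$ at a point of $X_i$. Let $\gamma_i(\theta)\in\Omega$ be the first point of $X_i$ on this ray. By convexity, $\gamma_i$ is continuous on this open interval. We will use two facts.

\begin{itemize}
\item[(A)] If $x\in\Omega$ has angle $\theta\in(\alpha_i,\alpha_{i+k-1})$, then $x\in X_i$ if and only if $|x|\geq|\gamma_i(\theta)|$.
\item[(B)] If $x\ne 0$ has angle in $[\alpha_a,\alpha_{a+1}]$, then $c(x)\subseteq\{a-k+1,\dots,a+1\}$.
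\end{itemize}

Fact (A) is immediate from convexity. For (B), recall that $X_i$ lies in an open half-plane through the origin containing $x_i,\dots,x_{i+k-1}$. Its points therefore have angles in $(\alpha_{i+k-1}-\pi,\alpha_i+\pi)$, which is contained in $(\alpha_{i-1},\alpha_{i+k})$.

\begin{lem}\label{lem:once}
For distinct neurons $i$ and $j$, the curves $\gamma_i$ and $\gamma_j$ share at most one point.
\end{lem}

\begin{proof}
Suppose they share two points $p$ and $p'$. These are linearly independent, so some linear function $\ell$ has $\ell(p)=\ell(p')=1$. We claim that $\ell>0$ on $X_i$. If not, $X_i$ contains a point $y=sp+s'p'$ with $s+s'\leq0$, where by symmetry $s'\leq0$. Then $X_i$ contains
\[
\frac{y+|s'|p'}{1+|s'|}=\lambda p,\qquad\text{where }\lambda=\frac{s}{1+|s'|}<1 .
\]
If $\lambda>0$, then $p$ is not the first point of $X_i$ on its ray. If $\lambda\leq0$, then $0\in X_i$. Both are impossible, which proves the claim. In the same way, $\ell>0$ on $X_j$.

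Since $N=2k-1$, we may label the neurons so that $i<j\leq i+k-1$. Then $X_i\cup X_j$ contains the path $x_i\cdots x_{i+k}$. This path sweeps an angle greater than $\pi$, so $\ell$ cannot be positive on it.
\end{proof}

By Lemma \ref{lem:once}, we can choose angles $\beta_a\in(\alpha_a,\alpha_{a+1})$, with $\beta_{a+N}=\beta_a+2\pi$, at which no two curves meet. Let $\Gamma_i$ be the arc traced by $\gamma_i$ over $[\beta_i,\beta_{i+k-2}]$. Write $t(p)$ for the number of arcs through a point $p$. Since $\Gamma_i\subseteq X_i$ and faces have size at most $k$, we have
\begin{equation}\label{eq:half}
t(p)\leq k\quad\text{for every }p.
\end{equation}

\begin{proof}[Proof of Theorem \ref{thm:plane}]
We may assume that $k$ is large. Consider the pairs $(i,j)$ with $i<j\leq i+k-2$, up to adding a multiple of $N$ to both entries. They represent $N(k-2)=N(N-3)/2$ different pairs of neurons. The arcs of such a pair are both defined over $[\beta_j,\beta_{i+k-2}]$. Call the pair \emph{crossing} if
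\[
|\gamma_i(\beta_j)|<|\gamma_j(\beta_j)|\qquad\text{and}\qquad|\gamma_j(\beta_{i+k-2})|<|\gamma_i(\beta_{i+k-2})| .
\]
The arcs of a crossing pair meet at exactly one point $p$. Let $T=\lceil128K\rceil$, with $K$ as in Proposition \ref{prop:tools}. Call a crossing pair \emph{light} if $t(p)\leq T$, and \emph{heavy} otherwise. We bound the number of pairs of each kind.

\medskip
\noindent\emph{Step 1: At most $8|D|$ pairs are not crossing.}
Suppose the first inequality fails, and assign to $(i,j)$ the codeword $w$ at $\gamma_i(\beta_j)$. By (A), $j\in w$. By (B), $w$ omits the $k-2$ neurons $j+2,\dots,j+k-1$. So a maximal run of at least $k-2$ omitted neurons begins at $j+1$ or $j+2$. There are at most two such runs, because $3(k-1)>N$. Hence $w$ leaves at most four choices for $j$.

For fixed $j$, the points $\gamma_i(\beta_j)$ are distinct. Of any two of them, the one nearer the origin lies outside the set that defines the other, so their codewords differ. Thus $w$ and $j$ determine $i$, and the first inequality fails for at most $4|D|$ pairs. Reversing the cyclic order gives the same bound for the second.

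\medskip
\noindent\emph{Step 2: At most $2^{T+4}|D|$ pairs are light.}
Let $(i,j)$ be light, with meeting point $p$ at angle $\theta\in[\alpha_a,\alpha_{a+1}]$. For small $\epsilon>0$, consider the four points
\[
(1-\epsilon)p,\qquad\gamma_i(\theta-\epsilon),\qquad\gamma_j(\theta+\epsilon),\qquad p
\]
of $\Omega$. By (A) and Lemma \ref{lem:once}, their codewords meet $\{i,j\}$ in $\emptyset$, $\{i\}$, $\{j\}$, and $\{i,j\}$, respectively.

We claim that these codewords agree on all but at most $T+2$ of the other neurons $l$. If $p\notin X_l$, then $X_l$ misses all four points. If $p\in X_l$, then by (B) we may take $a-k+1\leq l\leq a+1$. Set aside the first two and last two of these values, and the at most $T-2$ other values with $p\in\Gamma_l$. For each remaining $l$, we have $\beta_l<\theta<\beta_{l+k-2}$ and $|p|>|\gamma_l(\theta)|$. By (A) and continuity, $X_l$ contains all four points. This proves the claim.

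Now choose a set $S$ of neurons uniformly at random, and let $D|_S=\{c\cap S:c\in D\}$. With probability at least $2^{-T-4}$, the set $S$ contains $i$ and $j$ and none of the exceptional neurons. In that event, $D|_S$ contains a cube on $\{i,j\}$. By Part 2 of Proposition \ref{prop:tools}, $D|_S$ always contains cubes on at most $|D|$ pairs. Taking expectations gives the bound.

\medskip
\noindent\emph{Step 3: At most $\frac5{16}N^2+O(N)$ pairs are heavy.}
We follow the proof of Beck's theorem \cite{beck}. A point $p$ accounts for at most $\binom{t(p)}2$ pairs. By Part 1 of Proposition \ref{prop:tools}, the points with $t\leq t(p)<2t$ account for at most $2K(N^2/t+Nt)$ pairs. Sum this over the values $t=T,2T,4T,\dots$ that do not exceed $N/T$. The points with $T<t(p)\leq N/T$ then account for at most $8KN^2/T\leq N^2/16$ pairs.

By the same proposition, the number $L$ of points with $t(p)>N/T$ is bounded by an absolute constant. Any two of these points lie on at most one common arc. An arc through $s$ of them contributes $s\leq1+\binom s2$ to the sum of their values $t(p)$, so this sum is at most $N+\binom L2$. By \eqref{eq:half}, these points account for at most
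\[
\frac{k-1}{2}\left(N+\binom L2\right)\leq\frac{N^2}{4}+O(N)
\]
pairs.

\medskip
Combining the three steps gives
\[
\bigl(8+2^{T+4}\bigr)|D|\ \geq\ \frac{N(N-3)}2-\frac5{16}N^2-O(N)\ =\ \frac3{16}N^2-O(N).
\]
Since $T$ is an absolute constant, the theorem follows.
\end{proof}

\subsection{The sharp bound for every $d\geq2$}

Let $R_d(m)$ be the maximum of $r_d(C)$ over all codes $C$ that are open convex in $\R^d$ and have at most $m$ codewords. Part 4 of Proposition \ref{prop:known} says that $R_1(m)=0$. Our main result gives the order of growth in all other dimensions.

\begin{thm}\label{thm:main}
There is an absolute constant $\kappa'>0$ such that, for every $d\geq2$ and all $m$ sufficiently large in terms of $d$,
\[
\kappa'\,9^{-d}\,m^2\ \leq\ R_d(m)\ \leq\ \binom m2 .
\]
\end{thm}

\begin{proof}
The upper bound is Theorem \ref{thm:upper}. For the lower bound, let $Q=\{\{+\},\{-\},\emptyset\}$ be the code of two disjoint open intervals. The code $C=H_k\times Q^{d-2}$ is open convex in $\R^d$ and has $3^{d-2}(4k-1)$ codewords. We show by induction on $d$ that $|D|\geq\kappa k^2$ whenever $D$ is closed convex in $\R^d$ and $\Delta(D)=\Delta(C)$. The case $d=2$ is Theorem \ref{thm:plane}.

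Let $d>2$, and take a compact convex realization of $D$. The sets $X_+$ and $X_-$ of the last factor are disjoint, so a hyperplane separates them strictly. For each face $\sigma$ of $\Delta(H_k\times Q^{d-3})$, the convex set $X_\sigma$ meets both $X_+$ and $X_-$, and hence meets the hyperplane. The remaining sets therefore cut out a closed convex code in $\R^{d-1}$ with simplicial complex $\Delta(H_k\times Q^{d-3})$. Its codewords are restrictions of codewords of $D$, so $|D|\geq\kappa k^2$ by induction.

Finally, choose the largest $k$ with $3^{d-2}(4k-1)\leq m$. For large $m$ we have $k\geq3^{-d}m$, and so $r_d(C)\geq\kappa\,9^{-d}m^2-m$. We may take $\kappa'=\kappa/2$.
\end{proof}

\section{Stabilizing codes in unrestricted dimension}\label{sec:any}

\subsection{An obstruction that passes to products}

The proof of Theorem \ref{thm:plane} uses the geometry of the plane. To bound $r(C)$ from below, we need an obstruction that works in any dimension.

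A \emph{trap} in a simplicial complex $\Delta$ is a nonempty family $\mathcal T$ of nonempty faces, together with a set $S_\tau\subseteq\tau$ of \emph{marked} neurons for each $\tau\in\mathcal T$, such that:
\begin{itemize}
\item[1.] the union of two different members of $\mathcal T$ is never a face;
\item[2.] if $i\in S_\tau$, then $\tau\setminus\{i\}$ is contained in a member of $\mathcal T$ other than $\tau$.
\end{itemize}
A face $w$ is a \emph{target} of the trap if, for some $\tau\in\mathcal T$, we have $w\cup\tau\in\Delta$ and $w\cap\tau=\tau\setminus S_\tau$.

The proof of the next lemma uses a sweep, in the manner of Wegner's theorem on $d$-collapsibility \cite{wegner}. The sweep takes the place of the minimum-distance arguments of \cite{cruz,gp}.

\begin{lem}\label{lem:trap}
A closed convex code $D$ contains a target of every trap in $\Delta(D)$.
\end{lem}

\begin{proof}
Take a compact convex realization $\{X_i\}$ in $\R^d$, and order $\R^d$ lexicographically. The sets $X_\tau$ with $\tau\in\mathcal T$ are nonempty, compact, and pairwise disjoint, so they have distinct least points. Choose $\tau$ whose least point $x$ is greatest, and let $S=S_\tau$. If $S=\emptyset$, then $c(x)$ is a target, so assume $S\neq\emptyset$.

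By condition 2, for each $i\in S$ there is a point $y_i<x$ in $X_{\tau\setminus\{i\}}$. Put $z_i=x+\epsilon(y_i-x)$, which also lies in $X_{\tau\setminus\{i\}}$, and let $Z=\conv\{z_i:i\in S\}$. Take $\epsilon>0$ so small that $Z$ misses every $X_j$ with $j\notin c(x)$. We have $Z\subseteq X_{\tau\setminus S}$. Every point of $Z$ precedes $x$, so $Z\cap X_\tau=\emptyset$.

Hence the sets $Z\cap X_i$ with $i\in S$ have no common point. If $|S|=1$, this says that they do not cover $Z$. If $|S|\geq2$, any $|S|-1$ of them share one of the points $z_i$, so by Part 3 of Proposition \ref{prop:tools} they again do not cover $Z$. Let $w$ be the codeword at an uncovered point of $Z$. Then $w\cap\tau=\tau\setminus S$ and $w\cup\tau\subseteq c(x)$, so $w$ is a target.
\end{proof}

Given traps $\mathcal T_1,\dots,\mathcal T_q$ in $\Delta_1,\dots,\Delta_q$, consider the faces $\tau_1\cup\dots\cup\tau_q$ with $\tau_l\in\mathcal T_l$, keeping all the marks. They form a trap in $\Delta_1\times\dots\times\Delta_q$, since both conditions can be checked in a single factor. The targets of this \emph{product trap} are the unions of one target from each factor.

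\subsection{Powers of $C15$}

\begin{thm}\label{thm:power}
The code $C15^{\,q}$ is open convex and has $m=11^q$ codewords. Every closed convex code with the same simplicial complex, in any dimension, has at least $11.6^{\,q}$ codewords. In particular, $r(C15^{\,q})\geq m^{1.02}$ for all large $q$.
\end{thm}

\begin{proof}
The first statement follows from the definition of the product. Table \ref{table:traps} lists sixteen traps in $\Delta(C15)$, each with a weight. For the last row, note that $\{i,i+1,i+3\}$ is not a face, while its three 2-element subsets are faces. The only neurons that extend one of these subsets to a facet are $i+2$ and $i+4$.

\begin{table}[ht]
\centering\small
\begin{tabular}{|l|l|l|c|c|}
\hline
Members & Marked neurons & Targets & Number & Weight\\
\hline\hline
one facet $F_a$ & none & $F_a$ & 5 & $1$\\ \hline
$F_a$ and $F_{a+1}$ & the one not in the other facet & $F_a\cap F_{a+1}$ & 5 & $1$\\ \hline
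all facets $\{i-1,i,i+1\}$ & $i-1$ and $i+1$ & the five singletons & 1 & $3/5$\\ \hline
the pairs in $\{i,i+1,i+3\}$ & both & $\emptyset,\ \{i+2\},\ \{i+4\}$ & 5 & $1/5$\\ \hline
\end{tabular}
\caption{Weighted traps in $\Delta(C15)$, with neurons taken modulo 5}\label{table:traps}
\end{table}

The total weight is $11.6$. For each face, the traps that have it as a target weigh at most $1$ in total. Indeed, this weight is $5\cdot\frac15$ for $\emptyset$, it is $\frac35+2\cdot\frac15$ for a singleton, and it is $0$ or $1$ otherwise.

Give each product of $q$ of these traps the product of their weights. The total weight is now $11.6^{\,q}$, and the product traps with any given target still weigh at most $1$. By Lemma \ref{lem:trap}, a closed convex code with complex $\Delta(C15^{\,q})$ contains a target of every product trap. So it has at least $11.6^{\,q}$ codewords. The last statement follows from $\log11.6/\log11>1.022$.
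\end{proof}

The same method shows that a fixed proportion of all $2^n$ possible codewords may have to be added.

\begin{cor}
For each $n\geq7$, some open convex code $C$ on $n$ neurons has $r(C)\geq2^{n-5}-1$.
\end{cor}

\begin{proof}
Let $B$ consist of all proper subsets of a set of $n-5$ neurons. It is open convex by Proposition \ref{prop:known}, and so is $C=C15\times B$. For $\sigma\in B$, take the facets of $B$ containing $\sigma$, and mark their neurons outside $\sigma$. This is a trap whose only target is $\sigma$. Its product with the third trap of Table \ref{table:traps} forces a codeword $\{i\}\cup\sigma$, with $i$ a neuron of $C15$, into every stabilization. These codewords are distinct for distinct $\sigma$, and none belongs to $C$.
\end{proof}

\subsection{A 3-sparse family containing $C6$}

Adding all missing intersections of facets always gives a stabilization. We now determine how many of them can be spared in the worst case. For $s\geq2$, let $G_s$ be the following code on the neurons $a_1,\dots,a_s,b_1,\dots,b_s,e$:
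\[
G_s=\{\boldsymbol{a_ib_ie},\ \boldsymbol{a_ib_ia_j},\ a_ib_i,\ a_ia_j\ :\ i,j\in[s],\ i\neq j\}\cup\{e,\ \emptyset\}.
\]
Setting $(a_1,a_2,b_1,b_2,e)=(1,2,5,3,4)$ turns $G_2$ into $C6$. The intersections of facets missing from $G_s$ are exactly the $s$ singletons $\{a_i\}$.

\begin{thm}\label{thm:sparse}
The 3-sparse code $G_s$ is open convex. Every closed convex code with simplicial complex $\Delta(G_s)$, in any dimension, omits at most one of the singletons $\{a_1\},\dots,\{a_s\}$.
\end{thm}

\begin{proof}
An open realization is given in Appendix \ref{app:G}. For the second statement, we adapt the argument for $C6$ in \cite{gp}.

Suppose that a compact convex realization $\{X_l\}$ with this complex omits both $\{a_i\}$ and $\{a_j\}$. The set $X_{a_ia_j}$ is nonempty and disjoint from $X_e$. Let $y$ be a point of it nearest to $X_e$, and let $M$ be a segment from $y$ to a point of $X_{a_ib_ie}$. Every other point of $M$ is closer to $X_e$ than $y$ is, so $M\cap X_{a_ia_j}=\{y\}$.

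The segment $M$ lies in $X_{a_i}$, and $\{a_i\}$ is not a codeword. So $M$ is covered by the two closed sets
\[
X_{a_j}\cup X_{b_j}\qquad\text{and}\qquad\bigcup_{l\notin\{a_i,a_j,b_j\}}X_l .
\]
Each contains an endpoint of $M$, so some $z\in M$ lies in both. The only face containing $a_i$, one of $a_j$ and $b_j$, and a neuron outside $\{a_i,a_j,b_j\}$ is $a_ib_ia_j$. Hence $z=y$ and $y\in X_{b_i}$.

Exchanging $i$ and $j$, with the same $y$, gives $y\in X_{b_j}$. This is a contradiction, since $b_ib_j$ is not a face.
\end{proof}

No open convex code can improve on the bound ``at most one''.

\begin{prop}\label{prop:one}
If $C$ is open convex and $\sigma\notin C$, then some stabilization of $C$ omits $\sigma$.
\end{prop}

\begin{proof}
Take an open convex realization $\{U_i\}$, and for each $c\in C$ a point $p_c$ with codeword $c$. For $i\in\sigma$, let $X_i=\conv\{p_c:i\in c\}\subseteq U_i$. Since $\sigma\notin C$, the compact set $X_\sigma$ is covered by the sets $U_j$ with $j\notin\sigma$. Each $U_j$ is an increasing union of interiors of compact convex subsets. So for $j\notin\sigma$ we can choose compact convex sets $X_j\subseteq U_j$ that together cover $X_\sigma$, with $p_c\in X_j$ whenever $j\in c$. The code of $\{X_i\}$ contains $C$, lies in $\Delta(C)$, and omits $\sigma$.
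\end{proof}

\subsection{Discussion}

Goldrup and Phillipson call a simplicial complex \emph{convex minimal} if its minimal code is open convex. The minimal code consists of $\emptyset$ and the faces with non-contractible link, and it is contained in every open convex code with that complex \cite{curto}.

The codes $H_k\times Q^{d-2}$, $C15^{\,q}$, and $G_s$ are all minimal codes. Indeed, the link of each codeword of $H_k$ or $Q$ is homotopy equivalent to a sphere of dimension $-1$, $0$, or $1$. For the empty codeword of $H_k$, this follows from the nerve theorem. Links in a product are joins of these spheres. In $G_s$, each nonempty non-maximal codeword has a disconnected link.

The three families therefore come from convex minimal complexes. On these complexes, the mandatory codewords are all that open convexity requires, while closed convexity requires the additional codewords counted in Theorems \ref{thm:main}, \ref{thm:power}, and \ref{thm:sparse}.

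\section{Conclusion and future research}\label{sec:conclusion}

For fixed $d\geq2$, an open convex code in $\R^d$ with $m$ codewords can be stabilized in $\R^d$ with $O(m^2)$ new codewords, and this order cannot be lowered. In unrestricted dimension, the worst-case exponent lies between $1.02$ and $2$.

Several questions remain. What is this exponent? How large is $r_d(H_k)$ for a fixed $d\geq3$? Is there a polynomial bound in the opposite direction, on the number of codewords that must be added to a closed convex code to make it open convex with the same simplicial complex?

\appendix

\section{Construction of $G_s$}\label{app:G}

\begin{prop}
For $s\geq2$, the code $G_s$ is open convex in $\R^s$.
\end{prop}

\begin{proof}
Define open convex sets by
\begin{align*}
U_{a_i}&=\{x: x_j>0\text{ for all }j\neq i,\text{ and }x_j+x_l>2x_i\text{ for all distinct }j,l\neq i\},\\
U_{b_i}&=\{x: x_j>0\text{ and }x_j>x_i\text{ for all }j\neq i\},\\
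U_e&=\{x:x_1+\dots+x_s<0\}.
\end{align*}
The sets $U_{b_i}$ are pairwise disjoint, and $U_{b_i}\subseteq U_{a_i}$. For $i\neq j$, the set $U_{a_i}\cap U_{a_j}$ lies in the positive orthant, so it misses $U_e$. No point lies in three of the sets $U_{a_i}$, because $x\notin U_{a_i}$ when $x_i$ is the largest of three coordinates.

Next, suppose $x\in U_{a_i}\setminus U_{b_i}$. Then $0<x_j\leq x_i$ for some $j\neq i$, and $x_l>2x_i-x_j\geq x_j$ for every $l\neq i,j$. It follows that $x\in U_{a_j}$. Together, these facts show that every codeword of the realization belongs to $G_s$.

Conversely, $\emptyset$ occurs at the origin, and $e$ occurs at $(-1,\dots,-1)$. With all unspecified coordinates equal to $4$, the remaining codewords occur as follows:
\begin{itemize}
\item[] $a_ib_ie$ at $x_i=-4s$;
\item[] $a_ib_i$ at $x_i=0$;
\item[] $a_ia_j$ at $x_i=x_j=1$;
\item[] $a_ib_ia_j$ at $x_i=1$, $x_j=2$. \qedhere
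\end{itemize}
\end{proof}

\end{document}
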